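\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}_M}

\begin{document}
\title{A Short Proof of the Guarantees for\\ Average Tracking Bandit Online Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Average Tracking Bandit Online Clustering (ATBOC) algorithm of Chandran, Reddy and Bhashyam groups $M$ data sequences into $K$ clusters, sampling one sequence at a time. Their main result says that it errs with probability at most $\delta$ and uses at most $(aT^*+o(1))\log(1/\delta)$ samples, both almost surely and in expectation. Here $T^*$ is the characteristic time of the instance, $a=2$ for multivariate sub-Gaussian arms, and $a=1+\zeta$, with any $\zeta\in(0,1/2)$, for a single-parameter exponential family. We give a short, self-contained proof for the same algorithm, thresholds and distributions. One application of Ville's inequality produces a random variable $G$ with $\PP(G\ge x)\le e^{-x}$. The rest is deterministic: an error forces $G\ge\log(1/\delta)$, and the stopping time is at most $(aT^*+\eta)\log(1/\delta)+C_\eta(1+G^2)$ for all $\delta$ at once. The proof needs no second concentration inequality, no regularity of the set of optimal arm pull proportions, and no bound on the parameters.
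\end{abstract}

\begin{IEEEkeywords}
Bandit clustering, fixed confidence, Track-and-Stop, mixture martingales.
\end{IEEEkeywords}

\section{Introduction}

In many clustering tasks the objects are seen only through noisy measurements. A retailer who wants to group customers, for example, learns about each of them from a stream of ratings, and every rating has a cost. Each object is then a data sequence, or arm. The data may be given in advance, may arrive from all arms in parallel, or may be requested from one chosen arm per round. The last case is known as Bandit Online Clustering (BOC). In its fixed-confidence version, the learner must find the clusters with error probability at most $\delta$ and wants to stop early.

Chandran, Reddy and Bhashyam \cite{CRB} proposed the ATBOC algorithm for clusters defined by single linkage. Their main result \cite[Theorems 2--4]{CRB} is that ATBOC meets the error constraint and that its sample complexity, as $\delta\to0$, is within a factor $2$ of the lower bound for Gaussian arms and within a factor $1+\zeta$ for a single-parameter exponential family. The Gaussian upper bound also holds for sub-Gaussian arms. This paper gives a simpler proof of that result.

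\subsection{Related Work}

Earlier BOC algorithms assume equal means within each cluster \cite{YZT}, or two clusters on the line \cite{KTN}. ATBOC needs neither assumption. It belongs to the Track-and-Stop family of Garivier and Kaufmann \cite{GK}, for which there are two main styles of analysis.

The first shows that the arm pull proportions approach the optimal ones. When these are not unique, Degenne and Koolen \cite{DK} and Jedra and Proutiere \cite{JP} use Berge's maximum theorem and the convexity of the optimal set. The proof in \cite{CRB} takes this route. It combines a lemma on tracking a convex set, quoted deviation inequalities for the error probability, the strong law for the almost sure bound, and further concentration inequalities and incomplete gamma estimates for the expectation. The later work \cite{CRB2}, on another algorithm and a compact parameter space, also goes through convergence of the proportions.

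The second style bounds the stopping statistic directly, using its concavity in the proportions. It appears in Degenne, Koolen and M\'enard \cite{DKM}, and Poiani, Bernasconi and Celli \cite{PBC} apply it to Track-and-Stop itself. The latter is the closest argument to ours, and our concavity step is theirs. Their bound has explicit constants, which ours does not. It assumes scalar arms from a sub-Gaussian exponential family with bounded parameters, so it does not cover \cite{CRB}. It also controls a sequence of good events separately from the calibration of the stopping threshold.

Bounding a stopping time by a polynomial in a light-tailed random variable is a device of Qin, Klabjan and Russo \cite{QKR}; see also the random confidence level in \cite{ND}. Multiplying one mixture martingale per arm is the method of Kaufmann and Koolen \cite{KK}, and the Gaussian mixture is classical \cite{Robbins,APS}. For optimal rates in more general models, see \cite{DS}.

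\subsection{Our Contributions}

The guarantees are those of \cite{CRB}. The proof is shortened in three ways.
\begin{itemize}
\item The supermartingale that justifies the threshold also controls the estimates. Its supremum is the only random quantity we have to bound. Correctness, termination and both sample complexity bounds then follow from one pathwise statement (Theorem~\ref{thm:path}).
\item We compare divergences up to a small \emph{relative} error. This makes the concavity argument work on unbounded parameter spaces, and for the three variants of ATBOC at once.
\item For exponential families we give one explicit mixture that yields the exact threshold of \cite{CRB} in a few lines, so no deviation inequality has to be imported.
\end{itemize}

\subsection{Paper Organization and Notation}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lb} recalls the lower bound. Section~\ref{sec:alg} describes ATBOC and states its guarantees. Section~\ref{sec:con} concludes. All proofs are in the appendices.

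We write $[M]=\{1,\dots,M\}$, $\cP$ for the set of probability vectors on $[M]$, and $\|\cdot\|$ for the Euclidean norm. Bold symbols have one entry per arm. We use Ville's inequality \cite{Ville}: a nonnegative supermartingale with $Y(0)\le1$ satisfies $\PP(\sup_tY(t)\ge y)\le1/y$ for all $y>0$.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{Clustering problem setup}

There are $M$ independent arms. Arm $m$ yields i.i.d.\ samples and has an unknown parameter $\mu_m$ in a known set $\Theta\subseteq\Omega$, which need not be bounded. The instance is $\bmu=(\mu_1,\dots,\mu_M)$. The open convex set $\Omega$ and a strictly convex function $\Phi$ on it depend on the model.
\begin{itemize}
\item \emph{Sub-Gaussian arms.} A sample $X\in\mathbb R^d$ of arm $m$ satisfies $\EE e^{\langle v,X-\mu_m\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$. Here $\Omega=\mathbb R^d$ and $\Phi(x)=\|x\|^2/(2\sigma^2)$. Gaussian arms, with laws $\mathcal N(\mu_m,\sigma^2I)$, are a special case.
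\item \emph{Single-parameter exponential family.} The densities are $e^{\theta h(x)-\Phi(\theta)}$ with respect to a base measure, for $\theta$ in an open interval $\Omega$ on which $\Phi''>0$. Arm $m$ has $\theta=\mu_m$.
\end{itemize}
In both models put
\begin{equation}\label{eq:D}
D(x,y)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle .
\end{equation}
This is $\|x-y\|^2/(2\sigma^2)$ in the first model. It is the Kullback--Leibler divergence for Gaussian arms and in the second model.

In the second model $\partial_xD(x,y)=(x-y)\Phi''(x)$, so $D(x,y)$ increases strictly as $x$ moves away from $y$ on either side. We extend $D(\cdot,y)$ to the two endpoints of $\Omega$, finite or not, by monotone limits. Thus, in both models,
\begin{equation}\label{eq:small}
\text{every neighborhood of $y\in\Omega$ contains $\{x:D(x,y)\le\kappa\}$ for some $\kappa>0$.}
\end{equation}

\subsection{Cluster distances and separation}

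For $\bnu\in\Omega^M$, the distance between two sets of arms is the least $\|\nu_i-\nu_j\|$ with $i$ in one set and $j$ in the other. Single linkage starts from singletons and merges the two closest groups, with a fixed rule for ties, until $K$ groups are left. The number $K$ is known. We write $\cC(\bnu)$ for the resulting partition of $[M]$.

Given a partition, let $d_{\rm INTER}$ be the least distance between two of its clusters. Let $d_{\rm INTRA}$ be the largest distance between $P$ and $Q$ over all splits of a cluster into two nonempty parts $P,Q$. We call $\bmu$ \emph{separated} if $\cC(\bmu)$ has $d_{\rm INTRA}<d_{\rm INTER}$. This is the standing assumption of \cite{CRB}.

\subsection{Clustering algorithm and performance metric}

In round $t$ an algorithm uses the past to choose an arm $A_t$ and receives a fresh sample of it. Let $N_m(t)$ be the number of samples of arm $m$ after $t$ rounds. At a stopping time $\tau_\delta$ the algorithm outputs a partition $\hat\cC$.

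\begin{definition}
An algorithm is $\delta$-probably correct ($\delta$-PC) if $\PP_{\bmu}(\tau_\delta<\infty,\ \hat\cC\ne\cC(\bmu))\le\delta$ for every $\bmu\in\Theta^M$, and $\PP_{\bmu}(\tau_\delta<\infty)=1$ for every separated $\bmu$.
\end{definition}

\section{Lower Bound}\label{sec:lb}

For $\bnu\in\Omega^M$ and $\bw\in\cP$, let $\Alt(\bnu)=\{\bla\in\Theta^M:\cC(\bla)\ne\cC(\bnu)\}$ and
\begin{equation}\label{eq:psi}
\psi(\bw,\bnu)=\inf_{\bla\in\Alt(\bnu)}\sum_{m=1}^Mw_mD(\nu_m,\lambda_m),
\qquad
T^*(\bnu)^{-1}=\max_{\bw\in\cP}\psi(\bw,\bnu).
\end{equation}
As an infimum of linear functions, $\psi(\cdot,\bnu)$ is concave and upper semicontinuous, so the maximum is attained. If $\Alt(\bnu)$ is empty, then $\psi(\cdot,\bnu)=\infty$ and $T^*(\bnu)=0$. For sub-Gaussian arms, $\psi$ and $T^*$ are the quantities called $\psi_{\rm mod}$ and $T^*_{\rm mod}$ in \cite{CRB}.

The following standard bound is the benchmark. It is not used in the analysis of ATBOC.

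\begin{theorem}[\cite{GK,CRB}]\label{thm:lb}
For Gaussian or exponential family arms and separated $\bmu$, $\delta$-PC algorithms satisfy
\[
\liminf_{\delta\to0}\frac{\EE_{\bmu}[\tau_\delta]}{\log(1/\delta)}\ge T^*(\bmu).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lb}.\end{proof}

The next lemma contains all that we need about the geometry of the problem.

\begin{lemma}\label{lem:stab}
Let $\bmu$ be separated. Then $\Alt(\bnu)=\Alt(\bmu)$ for all $\bnu$ near $\bmu$. If this set is nonempty, then
\begin{enumerate}
\item $f=\psi(\cdot,\bmu)$ is finite and continuous on $\cP$, and $\max f>0$;
\item $\psi(\cdot,\bnu)\to f$ uniformly on $\cP$ as $\bnu\to\bmu$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

\section{The ATBOC Algorithm and Its Performance}\label{sec:alg}

The variants ATBOC-Gauss and ATBOC-subGauss are the same procedure, in which $\hat\mu_m(t)$ is the sample mean of arm $m$. In ATBOC-1pExp, $\hat\mu_m(t)$ solves $\Phi'(\theta)=\bar h$, where $\bar h$ is the average of $h$ over the samples of arm $m$. If $\bar h$ lies above or below the range of $\Phi'$, as happens when all samples of a Bernoulli arm agree, we let $\hat\mu_m(t)$ be the corresponding endpoint of $\Omega$.

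Call a time $t$ \emph{regular} if every arm has been sampled and $\hat\bmu(t)\in\Omega^M$. The formulas of \cite{CRB} for the target proportions and the test statistic are defined at these times. At other times we allow any target in $\cP$ and do not stop.

\subsection{Algorithm Description}

\subsubsection{Sampling Rule}
The target at a regular time is any $\bw^*(t)\in\argmax_{\bw\in\cP}\psi(\bw,\hat\bmu(t))$. Put $\bW(t)=\sum_{s=1}^t\bw^*(s)$. The first arm is arbitrary, and for $t\ge1$,
\begin{equation}\label{eq:rule}
A_{t+1}\in
\begin{cases}
\displaystyle\argmin_{m\in[M]}N_m(t)&\text{if }\min_mN_m(t)<\sqrt{t/M}\quad\text{(forced round)},\\[2mm]
\displaystyle\argmin_{m:\,W_m(t)>0}\bigl(N_m(t)-W_m(t)\bigr)&\text{otherwise}\quad\text{(tracking round)}.
\end{cases}
\end{equation}
All choices are measurable functions of the past and do not involve $\delta$. We may therefore let the sampling go on forever and define every $\tau_\delta$ on the same run. The next lemma is a version of the tracking lemmas of \cite{GK}.

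\begin{lemma}\label{lem:count}
For every $t\ge1$, we have $\min_mN_m(t)\ge\lfloor\sqrt{t/(2M)}\rfloor$ and $\|\bN(t)-\bW(t)\|_1\le4M\sqrt t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

\subsubsection{Stopping Rule}
The time $\tau_\delta$ is the first regular $t$ with $Z(t)\ge\beta(\delta,t)$, where
\begin{equation}\label{eq:stop}
Z(t)=t\,\psi\Bigl(\frac{\bN(t)}t,\hat\bmu(t)\Bigr),
\qquad
\beta(\delta,t)=a\log\frac1\delta+\sum_{m=1}^Mb(N_m(t)).
\end{equation}
The thresholds of \cite{CRB} are given by
\begin{align*}
a&=2,& b(n)&=d\log(n+1)&&\text{for ATBOC-Gauss and ATBOC-subGauss},\\
a&=1+\zeta,& b(n)&=3\log(1+\log n)+a\log c_\zeta&&\text{for ATBOC-1pExp},
\end{align*}
where $\zeta\in(0,1/2)$ and $c_\zeta=\pi^2/(3\log^2(1+\zeta))$. In both cases $b$ is positive, increasing and $O(\log n)$.

\begin{lemma}\label{lem:G}
For every $\bmu\in\Theta^M$ there is a random variable $G\ge0$, not depending on $\delta$, with $\PP_{\bmu}(G\ge x)\le e^{-x}$ for all $x\ge0$, such that
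\begin{equation}\label{eq:G}
\sum_{m=1}^MN_m(t)\,D(\hat\mu_m(t),\mu_m)\le aG+\sum_{m=1}^Mb(N_m(t))
\end{equation}
at all times $t$ by which every arm has been sampled.
\end{lemma}
\begin{proof}See Appendix~\ref{app:G}.\end{proof}

\begin{remark}
In \cite{CRB} the threshold of ATBOC-1pExp is derived from \cite[Lemma 13]{KK}. As quoted there, that lemma provides a martingale for each fixed deviation level, while the derivation uses one martingale for all levels. The mixture in Appendix~\ref{app:G} does not depend on the level, and it confirms the threshold with its stated constants.
\end{remark}

\subsubsection{Declaration Rule}
The output is $\hat\cC=\cC(\hat\bmu(\tau_\delta))$.

\subsection{ATBOC Algorithm Performance}

The variable $G$ controls both the answer and the running time.

\begin{theorem}[Pathwise guarantee]\label{thm:path}
Each variant of ATBOC has the following properties.
\begin{enumerate}
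\item If $\tau_\delta<\infty$ and $\hat\cC\ne\cC(\bmu)$, then $G\ge\log(1/\delta)$.
\item For every separated $\bmu$ and every $\eta>0$ there is a nonrandom $C<\infty$ such that
\begin{equation}\label{eq:path}
\tau_\delta\le\bigl(aT^*(\bmu)+\eta\bigr)\log\frac1\delta+C(1+G^2)\qquad\text{for all }\delta\in(0,1).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

\begin{theorem}[{\cite[Theorems 2--4]{CRB}}]\label{thm:main}
ATBOC-Gauss, ATBOC-subGauss and ATBOC-1pExp are $\delta$-PC. For every separated $\bmu$,
\[
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le aT^*(\bmu)\quad\text{almost surely},
\qquad
\limsup_{\delta\to0}\frac{\EE_{\bmu}[\tau_\delta]}{\log(1/\delta)}\le aT^*(\bmu).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

Together with Theorem~\ref{thm:lb}, this shows that ATBOC-Gauss is asymptotically within a factor $2$ of optimal, and that ATBOC-1pExp is within the factor $1+\zeta$, which can be taken arbitrarily close to $1$.

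\begin{remark}
Convergence of the arm pull proportions \cite[Lemma 2]{CRB} is now a by-product. The chain \eqref{eq:chain} gives $f(\bN(t)/t)\to\max f$ almost surely. Since $f$ is continuous, every limit point of $\bN(t)/t$ maximizes it.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:con}

The guarantees of ATBOC follow from one supermartingale, two counting arguments, and the concavity and stability of $\psi$. Single linkage enters only through the fact that $\cC$ is constant near $\bmu$, so the proof applies to any identification problem whose answer has this property. The constant $C$ in \eqref{eq:path} depends on the modulus of continuity of $f$. It would be useful to bound it in terms of $d_{\rm INTER}-d_{\rm INTRA}$.

\appendices

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We repeat the usual argument for completeness. Let $\bla\in\Alt(\bmu)$, and let $p_n$ and $q_n$ be the probabilities of $\{\tau_\delta\le n,\ \hat\cC=\cC(\bmu)\}$ under $\bmu$ and $\bla$. Then $\lim p_n\ge1-\delta$ and $q_n\le\delta$. Write ${\rm kl}$ for the binary relative entropy. The chain rule and data processing, applied to the first $\min(\tau_\delta,n)$ rounds \cite[Lemma 1]{KCG}, give
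\[
\sum_m\EE_{\bmu}[N_m(\tau_\delta)]\,D(\mu_m,\lambda_m)\ge{\rm kl}(p_n,q_n)\ge p_n\log\frac1\delta-\log2 .
\]
We may assume $\EE_{\bmu}[\tau_\delta]<\infty$. The infimum of the left side over $\bla$ is then at most $\EE_{\bmu}[\tau_\delta]/T^*(\bmu)$. Let $n\to\infty$, divide by $\log(1/\delta)$, and let $\delta\to0$. \qed

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\emph{The partition is locally constant.} For the fixed partition $\cC(\bmu)$, the inequality $d_{\rm INTRA}<d_{\rm INTER}$ persists at every $\bnu$ near $\bmu$. Run single linkage on such a $\bnu$. While the current groups refine $\cC(\bmu)$ and number more than $K$, some cluster is split, so two groups are within distance $d_{\rm INTRA}$. The next merge is therefore at distance below $d_{\rm INTER}$ and stays inside a cluster. Hence $\cC(\bnu)=\cC(\bmu)$ and $\Alt(\bnu)=\Alt(\bmu)$.

Choose $r>0$ such that the closed balls of radius $r$ around the $\mu_m$ lie in $\Omega$ and $\cC$ is constant on their product. Let $\gamma>0$ be the minimum of $D(\mu_m,y)$ over $m\in[M]$ and $\|y-\mu_m\|=r$. The function $D(\mu_m,\cdot)$ is convex and vanishes at $\mu_m$, so
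\begin{equation}\label{eq:growth}
D(\mu_m,y)\ge\frac\gamma r\|y-\mu_m\|\qquad\text{for }y\in\Omega\text{ with }\|y-\mu_m\|\ge r.
\end{equation}

\emph{Part 1.} The function $f$ is finite because $\Alt(\bmu)\ne\emptyset$. Each $\bla\in\Alt(\bmu)$ has an entry outside its ball, so $f(1/M,\dots,1/M)\ge\gamma/M>0$. If $\bw^k\to\bw$ in $\cP$ and $0<c<1$, then eventually $\bw^k\ge c\bw$ entrywise, and so $f(\bw^k)\ge cf(\bw)$. Thus $f$ is lower as well as upper semicontinuous (a special case of \cite{GKR}).

\emph{Part 2.} By \eqref{eq:D}, for all $y\in\Omega$,
\[
D(\nu_m,y)-D(\mu_m,y)=D(\nu_m,\mu_m)+\langle\nabla\Phi(\mu_m)-\nabla\Phi(\nu_m),\,y-\mu_m\rangle .
\]
By \eqref{eq:growth}, $\|y-\mu_m\|\le r+(r/\gamma)D(\mu_m,y)$. Hence
\[
|D(\nu_m,y)-D(\mu_m,y)|\le\rho\,\bigl(1+D(\mu_m,y)\bigr),
\]
where $\rho=\rho(\bnu)$ does not depend on $m$ or $y$ and tends to $0$ as $\bnu\to\bmu$. Take $\bnu$ so close to $\bmu$ that $\rho<1$ and $\Alt(\bnu)=\Alt(\bmu)$. Setting $y=\lambda_m$, averaging with weights $w_m$, and taking the infimum over $\bla$ gives
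\[
(1-\rho)f(\bw)-\rho\le\psi(\bw,\bnu)\le(1+\rho)f(\bw)+\rho .
\]
So $|\psi(\bw,\bnu)-f(\bw)|\le\rho\,(1+\max f)$ for every $\bw\in\cP$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $n=\lfloor\sqrt{t/(2M)}\rfloor$, so that $Mn^2+Mn\le t$. Suppose that some arm has fewer than $n$ samples at time $t$. Then each of the $Mn$ rounds following time $Mn^2$ is forced and goes to an arm with fewer than $n$ samples. No arm can receive more than $n$ such pulls, so every arm receives exactly $n$. This is a contradiction.

For the second claim, let $s+1\le t$ be the last round in which arm $m$ is pulled. If it is the first round or a forced round, then $N_m(s)\le\sqrt t$. If it is a tracking round, then $N_m(s)\le W_m(s)\le W_m(t)$, because the differences minimized in \eqref{eq:rule} have sum at most $s-s=0$. In either case
\[
N_m(t)-W_m(t)\le1+\sqrt t\le2\sqrt t,
\]
and this also holds if arm $m$ has not been pulled. The entries of $\bN(t)-\bW(t)$ sum to zero, so its $\ell_1$ norm is twice the sum of their positive parts. That is at most $4M\sqrt t$. \qed

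\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

Fix an arm. Write $\mu$ for its parameter and $\hat\mu_n$ for the estimate from its first $n$ samples $X_1,\dots,X_n$. We construct from these samples a positive supermartingale $(Y_n)$ with $Y_0\le1$ and
\begin{equation}\label{eq:one}
nD(\hat\mu_n,\mu)\le a\log Y_n+b(n)\qquad(n\ge1).
\end{equation}
This is enough. Indeed, let $Y(t)=\prod_mY^{(m)}_{N_m(t)}$, where $Y^{(m)}$ is the process of arm $m$. Each round updates one factor, chosen from the past, with a fresh sample, so $Y(t)$ is a supermartingale. Ville's inequality gives the tail bound for $G=\max\{0,\sup_t\log Y(t)\}$, and summing \eqref{eq:one} over the arms gives \eqref{eq:G}. Below we use that a mixture of nonnegative supermartingales is again one, by Tonelli's theorem.

\emph{Case 1: sub-Gaussian arms.} Let $S_n=\sum_{i\le n}(X_i-\mu)/\sigma$. For each $v\in\mathbb R^d$, the process $\exp(\langle v,S_n\rangle-n\|v\|^2/2)$ is a supermartingale. Averaging over a standard Gaussian $v$ gives
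\[
Y_n=(n+1)^{-d/2}\exp\Bigl(\frac{\|S_n\|^2}{2(n+1)}\Bigr).
\]
Then $Y_0=1$, and
\[
nD(\hat\mu_n,\mu)=\frac{\|S_n\|^2}{2n}\le\frac{\|S_n\|^2}{n+1}=2\log Y_n+d\log(n+1).
\]

\emph{Case 2: exponential family.} Let $\bar h_n=\frac1n\sum_{i\le n}h(X_i)$ and $u(\theta)=D(\theta,\mu)/a$. The likelihood ratio $L_n(\theta)$ of $\theta$ against $\mu$ is a martingale with $L_0(\theta)=1$, and
\[
\tfrac1n\log L_n(\theta)=(\theta-\mu)\bar h_n-\Phi(\theta)+\Phi(\mu)=a\,u(\theta)+(\theta-\mu)\bigl(\bar h_n-\Phi'(\theta)\bigr).
\]
For $\theta$ strictly between $\mu$ and $\hat\mu_n$ the last term is nonnegative, also when $\hat\mu_n$ is an endpoint of $\Omega$. For these $\theta$ we have $L_n(\theta)\ge e^{(1+\zeta)nu(\theta)}$.

As in \cite{KK}, we give weight $k^{-2}$ to the $k$th geometric scale of the sample size. Define
\[
p(x)=\sum_{k\ge1}\frac{e^k}{k^2}\exp\bigl(-\zeta e^{k-1}x\bigr)\quad(x>0),
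\qquad
c_\zeta Y_n=1+\int_{\Omega\setminus\{\mu\}}L_n(\theta)\,p(u(\theta))\,|u'(\theta)|\,d\theta .
\]
The term $k=1+\lfloor\log n\rfloor$ alone gives $p(x)\ge ne^{-\zeta nx}/(1+\log n)^2$. Keep only the $\theta$ between $\mu$ and $\hat\mu_n$, and substitute $x=u(\theta)$. This yields
\[
c_\zeta Y_n\ge1+\frac1{(1+\log n)^2}\int_0^{u(\hat\mu_n)}ne^{nx}\,dx\ge\frac{e^{nu(\hat\mu_n)}}{(1+\log n)^2}.
\]
Taking logarithms and multiplying by $a$ proves \eqref{eq:one}, since $2a\le3$.

It remains to check that $Y_0\le1$. The function $u$ is monotone on each side of $\mu$, so
\[
c_\zeta Y_0\le1+2\int_0^\infty p(x)\,dx=1+\frac{e\pi^2}{3\zeta}\le\frac{\pi^2}{\zeta}\le c_\zeta .
\]
The second inequality holds because $\zeta<1/2<\pi^2(1-e/3)$. The third holds because, by Cauchy--Schwarz,
\[
\log^2(1+\zeta)=\Bigl(\int_1^{1+\zeta}\frac{dx}x\Bigr)^2\le\frac{\zeta^2}{1+\zeta}\le\frac\zeta3 .
\]
This completes the proof. \qed

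\section{Proofs of Theorems~\ref{thm:path} and~\ref{thm:main}}\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\emph{Part 1.} If ATBOC stops at time $t$ with a wrong partition, then $\bmu\in\Alt(\hat\bmu(t))$. Hence
\[
\beta(\delta,t)\le Z(t)\le\sum_mN_m(t)D(\hat\mu_m(t),\mu_m).
\]
Comparing \eqref{eq:stop} with \eqref{eq:G} gives $G\ge\log(1/\delta)$.

\emph{Part 2.} We may assume $G<\infty$. For $t\ge2M$, Lemma~\ref{lem:count} gives $\min_mN_m(t)\ge\sqrt{t/(8M)}$, and so by \eqref{eq:G},
\[
\max_mD(\hat\mu_m(t),\mu_m)\le\sqrt{8M/t}\,\bigl(aG+Mb(t)\bigr).
\]
By \eqref{eq:small} and $b(t)=O(\log t)$, the estimate $\hat\bmu(t)$ lies in any prescribed neighborhood of $\bmu$ once $t$ exceeds a nonrandom multiple of $1+G^2$. If $\Alt(\bmu)$ is empty, Lemma~\ref{lem:stab} then gives $Z(t)=\infty$, and \eqref{eq:path} follows.

Otherwise let $f=\psi(\cdot,\bmu)$ and $f^*=\max f=1/T^*(\bmu)\in(0,\infty)$. Fix $\epsilon\in(0,f^*/5)$ with $a/(f^*-5\epsilon)\le aT^*(\bmu)+\eta$. There is a nonrandom $C_1$ such that every $t\ge t_0:=\lceil C_1(1+G^2)\rceil$ is regular and satisfies
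\begin{equation}\label{eq:three}
\sup_{\bw\in\cP}|\psi(\bw,\hat\bmu(t))-f(\bw)|\le\epsilon,
\qquad
\Bigl|f\Bigl(\frac{\bN(t)}t\Bigr)-f\Bigl(\frac{\bW(t)}t\Bigr)\Bigr|\le\epsilon,
\qquad
Mb(t)\le\epsilon t .
\end{equation}
The first bound comes from the previous paragraph and Lemma~\ref{lem:stab}. The second comes from Lemma~\ref{lem:count} and the uniform continuity of $f$ on the compact set $\cP$.

For $s\ge t_0$, the target $\bw^*(s)$ maximizes a function within $\epsilon$ of $f$, so $f(\bw^*(s))\ge f^*-2\epsilon$. Since $f$ is concave and nonnegative, for $t\ge t_0$ we get
\begin{equation}\label{eq:chain}
Z(t)\ge tf\Bigl(\frac{\bN(t)}t\Bigr)-\epsilon t
\ge tf\Bigl(\frac{\bW(t)}t\Bigr)-2\epsilon t
\ge\sum_{s=1}^tf(\bw^*(s))-2\epsilon t
\ge(f^*-4\epsilon)t-f^*t_0 .
\end{equation}
The third bound in \eqref{eq:three} gives $\beta(\delta,t)\le a\log(1/\delta)+\epsilon t$. The stopping condition therefore holds at
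\[
t=\Bigl\lceil\frac{a\log(1/\delta)+f^*t_0}{f^*-5\epsilon}\Bigr\rceil\ge t_0 ,
\]
which proves \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Part 1 of Theorem~\ref{thm:path}, the error probability is at most $\PP_{\bmu}(G\ge\log(1/\delta))\le\delta$. The tail bound also gives $\EE_{\bmu}[G^2]\le2$. For separated $\bmu$, \eqref{eq:path} thus shows that $\tau_\delta$ is almost surely finite and that
\[
\EE_{\bmu}[\tau_\delta]\le\bigl(aT^*(\bmu)+\eta\bigr)\log\frac1\delta+3C .
\]
Divide this inequality and \eqref{eq:path} by $\log(1/\delta)$, let $\delta\to0$, and then let $\eta\to0$.
\end{proof}

\end{document}
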